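\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\begin{document}
\title{A Short Proof of the Second Order Error Estimates\\ for the Augmented Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dang, Wang, Xie and Zhou proved that one step of the augmented subspace method for symmetric
eigenvalue problems multiplies the energy error by a factor of order $\eta_a^2(V_H)$, where
$\eta_a(V_H)$ is the approximation constant of the coarse space. We give a short, self-contained
proof with the same constants. It consists of inserting two test functions into the eigenvalue
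equation. One argument covers the first $k$ eigenpairs, a single interior eigenpair, and any other
selection of Ritz pairs. For the first $k$ eigenpairs it also leads to a smaller contraction
factor, namely $\eta_a^2(V_H)$ divided by the spectral gap.
\end{abstract}

\section{Introduction}

The augmented subspace method computes eigenpairs of a large symmetric finite element problem by
alternating two operations. It solves linear source problems in the fine space $V_h$, and then a
small eigenvalue problem in the span of these solutions and a fixed coarse space $V_H$. The method
grew out of the multilevel correction scheme of Lin and Xie \cite{LinXie} and underlies the parallel
eigensolvers in \cite{PASE,XuXieZhang}. Earlier analyses, such as \cite{HeEtAl}, bound the error
reduction per step by a multiple of the approximation constant $\eta_a(V_H)$. Dang, Wang, Xie and
Zhou \cite{DWXZ} improved this to
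\[
\|\bar u-E^{(\ell+1)}\bar u\|_a\le C\,\eta_a^2(V_H)\,\|\bar u-E^{(\ell)}\bar u\|_a
\]
with an explicit $C$. Here $\bar u$ is a fine eigenfunction and $E^{(\ell)}$ projects onto the
approximations of step $\ell$. Their Theorem 3.1 treats the first $k$ eigenpairs, and their
Theorem 3.2 treats one eigenpair, which may be interior.

The proof in \cite{DWXZ} computes every Ritz coefficient of the error from an identity of Strang and
Fix \cite[Lemma 6.4]{StrangFix}. The coefficients are rescaled and summed by Bessel's inequality, once
for each of two norms. The corresponding estimates for one eigenpair are quoted from \cite{XZO}.
Two inductions, each with an auxiliary projection, then give the two theorems. The shortest later
treatment known to us is that of Guan, Wang, Xie and Zhou \cite{GWXZ} for the Crouzeix--Raviart
element. It drops the induction and the auxiliary projection, but relies on the same coefficient
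computations.

The purpose of this paper is to prove both theorems at once without those computations. Write the
error as $z+r$, where $z$ lies in the augmented subspace and $r$ is orthogonal to it. We test the
eigenvalue equation with $z$ (after a change of sign in the interior case) and with the $r$ of the
next step. One application of the Cauchy--Schwarz inequality to each test gives the estimates in
both norms. Apart from the spectral theorem for symmetric matrices, the only outside result used in
the proof is the min-max principle, which serves to identify the constants.

Several ingredients are due to others. The splitting $z+r$ is the one behind Saad's bound for Ritz
vectors \cite[Theorem 4.6]{Saad}; see also \cite{Knyazev}. The Rayleigh--Ritz bounds that it yields
here appear, with proofs by expansion, in \cite[Section 3]{HeEtAl}. Changing the sign of part of a
test function is a standard way to handle an indefinite form, often called $T$-coercivity
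\cite{CiarletJr}. The idea of gaining the second factor $\eta_a(V_H)$ by a duality estimate for the
next $r$ belongs to \cite{DWXZ}. What we contribute is the shorter derivation, its validity for every
selection rule, and the smaller factor in Theorem \ref{thm:gap}.

The paper is organized as follows. Section 2 fixes the setting and carries out the first test.
Section 3 states the method, carries out the second test and completes the proof. Section 4
specializes the result to second order elliptic problems, and Section 5 concludes.

\section{Finite element discretization and Ritz approximation}

Let $V\subset W$ be real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $b(\cdot,\cdot)$
and norms $\|\cdot\|_a$ and $\|\cdot\|_b$, the embedding being compact. Denote by
$0<\lambda_1\le\lambda_2\le\cdots$ the eigenvalues of $a$ relative to $b$ on $V$. Let
$V_H\subset V_h\subset V$ be finite dimensional subspaces. The fine eigenvalue problem is
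\begin{equation}\label{eq:fine}
a(\bar u,v)=\bar\lambda\, b(\bar u,v)\qquad\forall v\in V_h .
\end{equation}
Its eigenpairs are written $(\bar\lambda_{j,h},\bar u_{j,h})$, with the eigenvalues in increasing
order. The letter $\mu$ always denotes the reciprocal of the corresponding $\lambda$; thus
$\bar\mu=1/\bar\lambda$, $\mu_j=1/\lambda_j$, and so on.

Define $T:W\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$, and put
\[
\eta=\eta_a(V_H)=\sup_{f\in W,\ \|f\|_b=1}\ \inf_{v_H\in V_H}\|Tf-v_H\|_a .
\]
We first recall the Aubin--Nitsche duality argument.

\begin{lemma}\label{lem:dual}
If $v\in V$ is $a$-orthogonal to $V_H$, then $\|v\|_b\le\eta\|v\|_a$.
\end{lemma}
\begin{proof}
For every $v_H\in V_H$ we have $\|v\|_b^2=a(Tv-v_H,v)\le\|Tv-v_H\|_a\|v\|_a$. The infimum of the
right-hand side over $v_H$ is at most $\eta\|v\|_b\|v\|_a$.
\end{proof}

Now let $S$ be a subspace with $V_H\subset S\subset V_h$. Its Ritz pairs $(\lambda_j^S,u_j^S)$ are the
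eigenpairs of \eqref{eq:fine} with $S$ in place of $V_h$, again in increasing order. The $u_j^S$ are
chosen to form a basis of $S$ that is orthogonal for both $a$ and $b$, and they satisfy
$\|u_j^S\|_b^2=\mu_j^S\|u_j^S\|_a^2$. The min-max principle \cite{BabuskaOsborn} gives
\begin{equation}\label{eq:minmax}
\mu_j^S\le\bar\mu_{j,h}\le\mu_j,\qquad 1\le j\le\dim S .
\end{equation}

Suppose that some Ritz functions are retained and the others are discarded. Let $U$ be the span of
the retained ones, $Z$ the span of the discarded ones, and $E$ the $a$-orthogonal projection onto
$U$. Fix an eigenpair $(\bar\lambda,\bar u)$ of \eqref{eq:fine}. We call two positive numbers
$\theta,\delta$ \emph{admissible} if
\[
\mu_j^S\le\theta\quad\text{and}\quad|\bar\mu-\mu_j^S|\ge\delta
\qquad\text{for every discarded index } j .
\]
Split the error as
\[
e:=\bar u-E\bar u=z+r,\qquad z\in Z,\qquad r\in V_h,\quad r\perp_a S .
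\]
Orthogonality, Lemma \ref{lem:dual} and the choice of $\theta$ give, respectively,
\begin{equation}\label{eq:basic}
\|e\|_a^2=\|z\|_a^2+\|r\|_a^2,\qquad \|r\|_b\le\eta\|r\|_a,\qquad
\|v\|_b\le\sqrt\theta\,\|v\|_a\quad\forall v\in Z .
\end{equation}
Since $\bar u-e\in U$, the eigenvalue equation \eqref{eq:fine} implies
\begin{equation}\label{eq:test}
\bar\mu\,a(\bar u,v)=b(e,v)\qquad\text{for every } v\in V_h \text{ with } v\perp_b U .
\end{equation}
The whole proof consists of two choices of $v$ in \eqref{eq:test}. Here is the first.

\begin{lemma}\label{lem:z}
If $\theta,\delta$ are admissible, then $\delta\|z\|_a\le\sqrt\theta\,\eta\|r\|_a$.
\end{lemma}
\begin{proof}
Write $z=z_1+z_2$, where $z_1$ belongs to the span of the discarded Ritz functions with
$\mu_j^S\le\bar\mu-\delta$, and $z_2$ to the span of those with $\mu_j^S\ge\bar\mu+\delta$. Then
$v=z_1-z_2$ lies in $Z$ and $\|v\|_a=\|z\|_a$. For this $v$, identity \eqref{eq:test} reads
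$\bar\mu\,a(z,v)-b(z,v)=b(r,v)$. Hence, by \eqref{eq:basic},
\[
\delta\|z\|_a^2\le\big(\bar\mu\|z_1\|_a^2-\|z_1\|_b^2\big)+\big(\|z_2\|_b^2-\bar\mu\|z_2\|_a^2\big)
=b(r,v)\le\eta\|r\|_a\,\sqrt\theta\,\|z\|_a .\qedhere
\]
\end{proof}

When the first $k$ Ritz pairs are retained and $\bar u=\bar u_{i,h}$ with $i\le k$, we have $z_2=0$
by \eqref{eq:minmax}, and the test function is just $z$.

\section{The augmented subspace method and its convergence}

We state the method with the selection of Ritz pairs left open.

\begin{algo}\label{alg}
Start from linearly independent functions $\widehat u_{1,h}^{(1)},\dots,\widehat u_{k,h}^{(1)}\in V_h$.
For $\ell=1,2,\dots$ perform the following steps.
\begin{enumerate}
\item Compute the Ritz pairs of
$V_{H,h}^{(\ell)}=V_H+{\rm span}\{\widehat u_{1,h}^{(\ell)},\dots,\widehat u_{k,h}^{(\ell)}\}$.
Retain $k$ of them and call these $(\lambda_{j,h}^{(\ell)},u_{j,h}^{(\ell)})$, $j=1,\dots,k$.
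\item For $j=1,\dots,k$, find $\widehat u_{j,h}^{(\ell+1)}\in V_h$ such that
\begin{equation}\label{eq:source}
a(\widehat u_{j,h}^{(\ell+1)},v)=\lambda_{j,h}^{(\ell)}\,b(u_{j,h}^{(\ell)},v)\qquad\forall v\in V_h .
\end{equation}
\end{enumerate}
\end{algo}

Retaining the $k$ smallest Ritz values gives Algorithm 1 of \cite{DWXZ}. Taking $k=1$ and retaining
the Ritz function with the largest component along $\widehat u_{1,h}^{(\ell)}$ gives Algorithm 2 of
\cite{DWXZ}. We write $U^{(\ell)}$, $E^{(\ell)}$ and $e_\ell=\bar u-E^{(\ell)}\bar u=z_\ell+r_\ell$ for
the objects of Section 2 with $S=V_{H,h}^{(\ell)}$.

\begin{theorem}\label{thm:main}
Let $(\bar\lambda,\bar u)$ be an eigenpair of \eqref{eq:fine}, and run Algorithm \ref{alg} with any
selection rule. If $\theta_\ell,\delta_\ell$ are admissible at step $\ell$, then for $\ell\ge1$
\begin{align}
\|e_{\ell+1}\|_a&\le\bar\lambda\,\sqrt{1+\frac{\theta_{\ell+1}\eta^2}{\delta_{\ell+1}^2}}\,
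\Big(1+\frac{\theta_\ell}{\delta_\ell}\Big)\eta^2\,\|e_\ell\|_a,\label{eq:main-a}\\
\|e_\ell\|_b&\le\Big(1+\frac{\theta_\ell}{\delta_\ell}\Big)\eta\,\|e_\ell\|_a .\label{eq:main-b}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:basic} and Lemma \ref{lem:z},
\[
\|e_\ell\|_b\le\eta\|r_\ell\|_a+\sqrt{\theta_\ell}\,\|z_\ell\|_a
\le\Big(1+\frac{\theta_\ell}{\delta_\ell}\Big)\eta\|r_\ell\|_a ,
\]
which proves \eqref{eq:main-b} because $\|r_\ell\|_a\le\|e_\ell\|_a$.

The function $r_{\ell+1}$ is $a$-orthogonal to every $\widehat u_{j,h}^{(\ell+1)}$. By
\eqref{eq:source} it is therefore $b$-orthogonal to $U^{(\ell)}$, and we may take $v=r_{\ell+1}$ in
the identity \eqref{eq:test} of step $\ell$:
\begin{equation}\label{eq:r}
\bar\mu\|r_{\ell+1}\|_a^2=\bar\mu\,a(\bar u,r_{\ell+1})=b(e_\ell,r_{\ell+1})
\le\eta\|e_\ell\|_b\|r_{\ell+1}\|_a .
\end{equation}
Using \eqref{eq:basic} and Lemma \ref{lem:z} at step $\ell+1$, and then \eqref{eq:r}, we get
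\[
\|e_{\ell+1}\|_a\le\sqrt{1+\frac{\theta_{\ell+1}\eta^2}{\delta_{\ell+1}^2}}\;\|r_{\ell+1}\|_a
\le\sqrt{1+\frac{\theta_{\ell+1}\eta^2}{\delta_{\ell+1}^2}}\;\bar\lambda\,\eta\,\|e_\ell\|_b .
\]
Inserting \eqref{eq:main-b} gives \eqref{eq:main-a}.
\end{proof}

The two theorems of Dang, Wang, Xie and Zhou correspond to two values of $\theta_\ell$.

\begin{corollary}[{\cite[Theorem 3.1]{DWXZ}}]\label{cor:k}
Retain the $k$ smallest Ritz values at each step. Let $1\le i\le k$, and let
$\delta_{k,i}^{(\ell)}>0$ be a lower bound for the distance from $\bar\mu_{i,h}$ to the reciprocals of
the Ritz values discarded at step $\ell$. Then for $\ell\ge1$
\begin{align}
\|\bar u_{i,h}-E^{(\ell+1)}\bar u_{i,h}\|_a&\le\bar\lambda_{i,h}
\sqrt{1+\frac{\eta^2}{\lambda_{k+1}\big(\delta_{k,i}^{(\ell+1)}\big)^2}}\,
\Big(1+\frac{\mu_{k+1}}{\delta_{k,i}^{(\ell)}}\Big)\eta^2\,
\|\bar u_{i,h}-E^{(\ell)}\bar u_{i,h}\|_a,\label{eq:k-a}\\
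\|\bar u_{i,h}-E^{(\ell)}\bar u_{i,h}\|_b&\le\Big(1+\frac{\mu_{k+1}}{\delta_{k,i}^{(\ell)}}\Big)\eta\,
\|\bar u_{i,h}-E^{(\ell)}\bar u_{i,h}\|_a .\notag
\end{align}
Under the square root, $\delta_{k,i}^{(\ell+1)}$ may be replaced by $\delta_{k,k}^{(\ell+1)}$.
\end{corollary}
\begin{proof}
By \eqref{eq:minmax} we may take $\theta_\ell=\mu_{k+1}$ in Theorem \ref{thm:main}. Also by
\eqref{eq:minmax}, the discarded reciprocals are at most $\bar\mu_{k,h}\le\bar\mu_{i,h}$. So a lower
bound for their distance to $\bar\mu_{k,h}$ is one for their distance to $\bar\mu_{i,h}$.
\end{proof}

\begin{corollary}[{\cite[Theorem 3.2]{DWXZ}}]\label{cor:one}
Let $k=1$ and let $(\bar\lambda,\bar u)$ be any eigenpair of \eqref{eq:fine}. Assume, as in
\cite{DWXZ}, that at each step the reciprocals of all Ritz values other than the retained one have
distance at least $\delta_\lambda>0$ from $\bar\mu$. Then for $\ell\ge1$
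\[
\|e_{\ell+1}\|_a\le\bar\lambda\sqrt{1+\frac{\eta^2}{\lambda_1\delta_\lambda^2}}\,
\Big(1+\frac1{\lambda_1\delta_\lambda}\Big)\eta^2\|e_\ell\|_a,\qquad
\|e_\ell\|_b\le\Big(1+\frac1{\lambda_1\delta_\lambda}\Big)\eta\|e_\ell\|_a .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:minmax}, the numbers $\theta_\ell=1/\lambda_1$ and $\delta_\ell=\delta_\lambda$ are
admissible.
\end{proof}

\begin{remark}
In the arXiv text of \cite{DWXZ}, both gaps in \eqref{eq:k-a} carry the superscript $\ell+1$. By the
standing assumption made there before Corollary 2.2, the gaps are uniform lower bounds, and the proof
uses the same bound at steps $\ell$ and $\ell+1$. With this meaning the printed inequality is a
special case of Corollary \ref{cor:k}. If the gaps are allowed to vary with the step, the argument of
\cite{DWXZ} produces the gap of step $\ell$ in the second factor. The later statements
\cite[Theorem 3.1]{GWXZ} and \cite[Theorem 2.1]{PASE} have this form, and it is the form proved here.
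\end{remark}

This completes the proof of the results of \cite{DWXZ}. The next theorem is not needed for them. It
shows that, for the first $k$ eigenpairs, the same two test functions give a better constant.

\begin{theorem}\label{thm:gap}
Retain the $k$ smallest Ritz values, and let $\bar u=\bar u_{i,h}$ with $i\le k$. Let
$\theta\in(0,\bar\mu_{i,h})$ be an upper bound for the reciprocals of the Ritz values discarded at steps
$\ell$ and $\ell+1$, and put
\[
q=\frac{\eta^2}{\bar\mu_{i,h}-\theta}.
\]
Then $\|e_{\ell+1}\|_b\le q\|e_\ell\|_b$. If $q\le1$, then also $\|e_{\ell+1}\|_a\le q\|e_\ell\|_a$.
\end{theorem}
\begin{proof}
Write $\bar\mu=\bar\mu_{i,h}$. Taking $v=z_m$ in \eqref{eq:test} at step $m\in\{\ell,\ell+1\}$ gives
$\bar\mu\|z_m\|_a^2=b(e_m,z_m)$. By \eqref{eq:basic} and \eqref{eq:r} we thus have
\begin{equation}\label{eq:three}
\bar\mu\|z_m\|_a\le\sqrt\theta\,\|e_m\|_b,\qquad
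\bar\mu\|r_{\ell+1}\|_a\le\eta\|e_\ell\|_b,\qquad
\|e_m\|_b\le\eta\|r_m\|_a+\sqrt\theta\,\|z_m\|_a .
\end{equation}
For $m=\ell+1$ these combine to $\bar\mu\|e_{\ell+1}\|_b\le\eta^2\|e_\ell\|_b+\theta\|e_{\ell+1}\|_b$,
which is the first claim. With $N=(\eta^2+q^2\theta)^{1/2}$, the first two inequalities in
\eqref{eq:three} then give
\[
\bar\mu\|e_{\ell+1}\|_a\le\big(\eta^2\|e_\ell\|_b^2+\theta\|e_{\ell+1}\|_b^2\big)^{1/2}\le N\|e_\ell\|_b .
\]
If $q\le1$, then \eqref{eq:three} with $m=\ell$ and the Cauchy--Schwarz inequality in $\mathbb R^2$
yield
\[
\|e_\ell\|_b\le\big(\eta\|r_\ell\|_a+q\sqrt\theta\,\|z_\ell\|_a\big)+(1-q)\sqrt\theta\,\|z_\ell\|_a
\le N\|e_\ell\|_a+\frac{(1-q)\theta}{\bar\mu}\|e_\ell\|_b .
\]
Since $q\big(\bar\mu-(1-q)\theta\big)=N^2$, it follows that $N\|e_\ell\|_b\le q\bar\mu\|e_\ell\|_a$.
This proves the second claim.
\end{proof}

\begin{remark}\label{rem:gap}
The identity $q=\bar\lambda\big(1+\theta/(\bar\mu-\theta)\big)\eta^2$ shows that $q$ is the factor in
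\eqref{eq:main-a}, for the gap $\bar\mu-\theta$, with the square root deleted. If $k<\dim V_h$ and
$\bar\lambda_{i,h}<\bar\lambda_{k+1,h}$, then \eqref{eq:minmax} allows the choice
$\theta=\bar\mu_{k+1,h}$ at every step. In that case no hypothesis on the Ritz values or on the accuracy
of the starting functions is required.
\end{remark}

\section{Application to second order elliptic eigenvalue problems}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron, let $V=H_0^1(\Omega)$ and
$W=L^2(\Omega)$, and set
\[
a(u,v)=\int_\Omega\nabla u\cdot\mathcal A\nabla v\,dx,\qquad b(u,v)=\int_\Omega\rho\,uv\,dx .
\]
Here $\mathcal A$ is symmetric, Lipschitz continuous and uniformly positive definite, and $\rho$ is
bounded above and below by positive constants. Let $V_H$ be the linear finite element space on a
shape-regular mesh of size $H$. Then $H^2$ regularity and the standard interpolation estimate give
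$\eta\le C_0H$, where $C_0$ depends only on $\Omega$, the coefficients and the shape regularity
\cite{BrennerScott}.

Take any conforming space $V_h\supset V_H$, obtained for example by refining the mesh or raising the
polynomial degree, and retain the first $k$ Ritz pairs. If $i\le k<\dim V_h$ and
$C_0^2H^2<\bar\mu_{i,h}-\bar\mu_{k+1,h}$, then Theorem \ref{thm:gap} and Remark \ref{rem:gap} give
\[
\|\bar u_{i,h}-E^{(\ell+1)}\bar u_{i,h}\|_a\le
\Big(\frac{C_0^2H^2}{\bar\mu_{i,h}-\bar\mu_{k+1,h}}\Big)^{\ell}\,
\|\bar u_{i,h}-E^{(1)}\bar u_{i,h}\|_a ,
\]
and the same bound holds in the norm $\|\cdot\|_b$. For a single interior eigenpair,
Corollary \ref{cor:one} gives a factor $O(H^2)$ per step under its gap assumption. Numerical
experiments exhibiting this $H^2$ behavior are reported in \cite[Section 4]{DWXZ}.

\section{Concluding remarks}

The second order convergence of the augmented subspace method comes from a single fact. Both the
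discarded Ritz functions of one step and the projection error of the next step are $b$-orthogonal to
the retained Ritz functions, so both can be used in \eqref{eq:test}. The selection rule plays no role
in this. Theorem \ref{thm:main} therefore also applies to a batch of interior eigenpairs, provided the
discarded Ritz values stay away from the target eigenvalues.

\end{document}
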